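\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{{\mathcal M}(X)}
\newcommand{\MZ}{{\mathcal M}_0(X)}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\OO}{{\mathbf O}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tro}{\tilde{\rho}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
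\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\title{Under Graphical Convergence, Most Maximally Monotone Operators on $\ell^2$ Are Approximately Conjugate and M\"obius Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Give the maximally monotone operators on a separable infinite-dimensional real Hilbert space the topology of graphical convergence. We show that there is essentially only one generic operator. For any two members $A,B$ of an explicitly defined residual set, the resolvent of $A$ is a limit, uniformly on bounded sets, of conjugates of the resolvent of $B$ by rigid motions. Moreover, a M\"obius transformation of the duality pairing carries the graph of $B$ exactly onto the graph of $A$, once a point at infinity is added to each. On bounded sets, every resolvent embeds approximately into that of $A$. In contrast, each affine equivalence class is of first category. The same results hold in the space of operators with a zero at the origin, where the rigid motions can be taken linear.
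\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 54E52; Secondary 47H09, 46C20, 47A20.}

\section{Introduction}
In this paper $X$ is a separable, infinite-dimensional real Hilbert space. Put $q(x,u):=\scal{x}{u}$ for $(x,u)\in X\times X$. A subset of $X\times X$ is \emph{monotone} if $q(p-p')\ge0$ for any two of its points $p,p'$, and $A\colon X\rightrightarrows X$ is \emph{maximally monotone} if its graph $\gr A$ is a maximal monotone set. The \emph{resolvent} and \emph{reflected resolvent} of $A$ are $J_A:=(\Id+A)^{-1}$ and $R_A:=2J_A-\Id$. Our two spaces are
$$\MM:=\{A\colon X\rightrightarrows X:\ A\text{ is maximally monotone}\},$$
$$\MZ:=\{A\in\MM:\ 0\in A0\}.$$
Each carries two natural topologies. The first is \emph{graphical convergence}, that is, pointwise convergence of resolvents. The second is uniform convergence of resolvents on bounded sets, given by the metric $\tro$ of Wang \cite{wang}. Unless we say otherwise, ``most'', ``residual'' and ``first category'' refer to graphical convergence.

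We compare operators in two ways. A \emph{rigid motion} is a map $\varphi\colon x\mapsto Ux+a$, where $a\in X$ and $U$ is unitary, i.e., a linear isometry of $X$ onto itself. It acts on $\MM$ by
$$\gr(\varphi\cdot A):=\{(Ux+a,Uu):\ (x,u)\in\gr A\},\quad\text{so that}\quad J_{\varphi\cdot A}=\varphi J_A\varphi^{-1}.$$
A \emph{similarity} is a map $\sigma\colon p\mapsto Lp+a$ of $X\times X$, where $L$ is a bounded linear bijection with $q\circ L=\lambda q$ for some $\lambda>0$; we set $\sigma(\infty):=\infty$. The \emph{inversion} at $b\in X\times X$ is
$$I_b(p):=\frac{p-b}{q(p-b)}\ \text{ if }q(p-b)>0,\qquad I_b(b):=\infty,\qquad I_b(\infty):=0.$$
Both kinds of maps preserve monotonicity, the latter because
$$q(I_bp-I_bp')=\frac{q(p-p')}{q(p-b)\,q(p'-b)}.$$
We call $A$ and $B$ \emph{similar} if $\gr A=\sigma(\gr B)$ for a similarity $\sigma$. We call them \emph{M\"obius equivalent} if a map of the form $\sigma$ or $\sigma\circ I_b$ is defined on all of $\gr B\cup\{\infty\}$ and takes it bijectively onto $\gr A\cup\{\infty\}$.

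\emph{We exhibit a residual set $\GG\subset\MM$ such that, for all $A,B\in\GG$: (i) there are rigid motions $\varphi_n$ with $\varphi_nJ_B\varphi_n^{-1}\to J_A$ uniformly on bounded sets; (ii) $A$ and $B$ are M\"obius equivalent; (iii) on bounded sets, every resolvent on $X$ embeds approximately into $J_A$. The set $\GG\cap\MZ$ is residual in $\MZ$, and there the $\varphi_n$ can be taken unitary. No residual set satisfies (i) with uniform convergence on $X$, or (ii) with similarities alone.}

Generic properties of nonexpansive mappings go back to De Blasi and Myjak \cite{blasi} and were developed by Reich and Zaslavski \cite{reich}. Wang \cite{wang} proved that a $\tro$-residual set of maximally monotone operators have a unique zero and a \emph{super-regular} resolvent, meaning that its iterates converge to one point uniformly on bounded sets. Planiden and Wang \cite{planiden} treated convex functions, and Ravasini and Thimm \cite{ravasini} studied generic existence of fixed points under pointwise convergence. These works establish individual properties of a generic operator. Our aim is to determine the operator itself, up to a change of coordinates.

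The closest earlier result known to us is linear. Eisner and M\'atrai \cite[Theorem 5.2]{eisner} showed that, in the strong operator topology, most linear operators of norm at most one on complex $\ell^2$ are unitarily equivalent to the backward shift of infinite multiplicity. Statements (i) and (ii) are nonlinear counterparts of that theorem, while its literal analogue is false by Section~\ref{s:first}. In form, (i) and (iii) resemble the theorems of Weyl--von Neumann and Voiculescu; see \cite{arveson}. The idea of measuring category in one topology and approximation in a finer metric appears in \cite{bbm}.

We now collect the tools that we need.

\begin{fact}[Minty]\label{f:minty}{\rm(See \cite{minty,BC}.)}
In a real Hilbert space, every monotone set lies in the graph of a maximally monotone operator, and $A\mapsto R_A$ is a bijection from the maximally monotone operators onto the nonexpansive self-maps of the space. For such an $A$, the graph is closed and consists of the points $(J_Az,z-J_Az)$, and $\overline{\ran A}$ is convex.
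\end{fact}

\begin{fact}\label{f:graph}{\rm\cite[Proposition 3.60]{attouch}}
Let $A_n,A\in\MM$. Then $J_{A_n}\to J_A$ pointwise if and only if $\dist(p,\gr A_n)\to0$ for every $p\in\gr A$.
\end{fact}

We write $Y\supset X$ when $Y$ is a separable Hilbert space containing $X$ as a closed subspace. Suppose that $A\in\MM$, $r\in Y\times Y$, and $\gr A\cup\{r\}$ is monotone. Then
\begin{equation}\label{e:three}
\|J_A(x+u)-x\|\le3\|r-(x,u)\|\qquad\forall\,(x,u)\in X\times X.
\end{equation}
Indeed, let $r=(x',u')$ and $z=x+u$. Comparing $r$ with $(J_Az,z-J_Az)$ gives $\|x'-J_Az\|\le\|x'+u'-z\|$, and \eqref{e:three} follows.

The next lemma is a standard perturbation argument. It is proved in the Appendix.

\begin{lemma}\label{l:witt}
For every $\eps>0$ there is $\delta>0$ with the following property. Let $\Theta$ be a self-adjoint unitary operator on a Hilbert space $Y$, and let $L$ be a closed $\Theta$-invariant subspace. Suppose that a linear map $\iota\colon L\to Y$ preserves the form $\scal{\Theta\,\cdot}{\cdot}$ and satisfies $\|\iota y-y\|\le\delta\|y\|$ on $L$. Then $\iota$ extends to an invertible operator $Z$ on $Y$ that preserves this form and satisfies $\|Z-\Id\|\le\eps$.
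\end{lemma}

Section~\ref{s:main} constructs $\GG$ and proves (i)--(iii). Section~\ref{s:first} shows that inversions and bounded sets are needed.

{\bf Notation.} Linear maps act on pairs by $V(x,u):=(Vx,Vu)$, and $(x,u)\oplus(x',u'):=(x\oplus x',u\oplus u')$. A Hilbert space is identified with the first summand of a direct sum. We fix finite-dimensional subspaces $X_0\subset X_1\subset\cdots$ of $X$ with dense union. The symbol $\XX$ stands for either $\MM$ or $\MZ$.

\section{Main results}\label{s:main}
We first define $\GG$ by three conditions and show that it is residual. We then prove that its members are universal, and finally that they are equivalent to each other.

Fix a dense sequence $(z_n)$ in $X$ and put
$$d(A,B):=\sum_{n=1}^\infty2^{-n}\min\{1,\|J_Az_n-J_Bz_n\|\}.$$

\begin{proposition}\label{p:setup}
\begin{enumerate}
\item $(\XX,d)$ is a complete separable metric space, and its convergence is graphical convergence.
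\item For finite $F\subset X\times X$ and $\delta>0$, the set
$$\UU(F,\delta):=\{B\in\XX:\ \dist(p,\gr B)<\delta\ \ \forall p\in F\}$$
is open. Those with $F\subset\gr A$ form a neighborhood base at $A$. In particular, every nonempty open subset of $\XX$ contains all maximally monotone extensions of some finite monotone set.
\item The single-valued, everywhere defined, continuous operators are dense in $\XX$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Nonexpansive maps that converge on a dense set converge pointwise to a nonexpansive map. Thus $A\mapsto(J_Az_n)_n$ identifies $\XX$ with a closed subset of $X^{\mathbb N}$.

(ii) For fixed $z$, the point $(J_Bz,z-J_Bz)$ depends continuously on $B$, which gives openness. The base property follows from \eqref{e:three}. For the last assertion, include $(0,0)$ in $F$ when $\XX=\MZ$.

(iii) Replace $R_A$ by $\lambda R_A$ with $\lambda\uparrow1$. The new resolvent $(\Id+\lambda R_A)/2$ is a bi-Lipschitz bijection of $X$.
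\end{proof}

M\"obius transformations become linear after the classical lift to the light cone. A similar homogenization of monotone problems was used by Andersen and Ye \cite{andersen}. For pairs in any Hilbert space, define
$$[(h,k),(h',k')]:=-\scal{h}{k'}-\scal{h'}{k}.$$
A set of pairs is \emph{admissible} if $[r,r]=0$ and $[r,r']\ge0$ for all its elements $r,r'$. Let $H:=X\oplus\RR$. In $H\times H$ put
$$o:=(0\oplus1,\,0),\qquad\omega:=(0,\,0\oplus(-1)),\qquad\tau(r):=[r,\omega].$$
The \emph{lift} of $p=(x,u)\in X\times X$ is
$$\hat p:=o+p+q(p)\omega=(x\oplus1,\ u\oplus(-q(p))).$$
The lifts are exactly the vectors $r$ with $[r,r]=0$ and $\tau(r)=1$, and
\begin{equation}\label{e:lift}
[\hat p,\hat p']=q(p-p').
\end{equation}
The same notation applies to any $Y\supset X$.

For $A\in\MM$, let $K_A$ be the closure of the set of nonnegative multiples of $\omega$ and of the $\hat p$ with $p\in\gr A$. This cone is admissible. Since $\gr A$ is closed, each $r\in K_A$ with $\tau(r)>0$ equals $\tau(r)\hat p$ for some $p\in\gr A$. As in Proposition~\ref{p:setup}(ii),
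\begin{equation}\label{e:open}
\{B\in\XX:\ \dist(r,K_B)<\eta\}\ \text{ is open for all }r\in H\times H,\ \eta>0.
\end{equation}

Let $\OO$ be the group of bounded invertible linear operators on $H\times H$ that preserve $[\cdot,\cdot]$. It contains the unitary operators of $H$. For $b\in X\times X$ it also contains
$$T_br:=r+\tau(r)b+\big(\tau(r)q(b)-[r,b]\big)\omega.$$
Indeed, $T_b\omega=\omega$ and $T_b\hat p=\widehat{p+b}$, and the lifts together with $\omega$ span $H\times H$.

\begin{definition}\label{d:G}
Let $A\in\MM$.
\begin{enumerate}
\item $A$ is \emph{saturated} if the following holds. Let $Y\supset X$, and let $F\subset Y\times Y$ be a finite set with $\gr A\cup F$ monotone. Then for every finite-dimensional subspace $E\subset X$ and $\eps>0$ there is a linear isometry $V\colon Y\to X$ with $V=\Id$ on $E$ and $\dist(Vp,\gr A)<\eps$ for all $p\in F$.
\item $A$ has the \emph{approximation property} if the identity of $H\times H$ is the pointwise limit of a sequence in the convex set
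$$\Pi_A:=\Big\{\sum_{i=1}^m[\,\cdot\,,a_i]\,b_i:\ m\ge1,\ a_i,b_i\in K_A\Big\}.$$
\item $\GG$ is the set of saturated $A$ that have the approximation property and for which $\conv\gr A$ is dense in $X\times X$.
\end{enumerate}
\end{definition}

Saturation is a version of existential closedness in model theory. The set $\GG$ is invariant under every rigid motion $\varphi\colon x\mapsto Ux+a$. For saturation, extend $U$ by the identity on $Y\ominus X$, enlarge $E$ to contain $a$, and conjugate. For the approximation property, note that $W:=T_{(a,0)}(U\oplus1)\in\OO$ satisfies
\begin{equation}\label{e:rigid}
K_{\varphi\cdot A}=WK_A,\qquad\Pi_{\varphi\cdot A}=W\Pi_AW^{-1}.
\end{equation}

\begin{lemma}[genericity of saturation]\label{l:sat}
The saturated operators are residual in $\XX$.
\end{lemma}
\begin{proof}
Fix a countable base of $\XX$. For a basic open set $\UU$ and $n\ge1$, let $\UU^{(n)}$ be the union of the sets $U\cdot\UU$ over all unitary $U$ with $U=\Id$ on $X_n$. This set is open, so its boundary is nowhere dense. We show that an operator $A\in\XX$ lying on none of these countably many boundaries is saturated.

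Let $Y,F,E,\eps$ be as in Definition~\ref{d:G}(i). Extend $\gr A\cup F$ to a maximal monotone set $\Gamma\subset Y\times Y$. For each $m$ choose a linear isometry $V_m$ of $Y$ onto $X$ with $V_m=\Id$ on $X_m$, and define $A_m\in\XX$ by $\gr A_m=V_m\Gamma$. Since $V_mp\to p$ for $p\in\gr A$, Fact~\ref{f:graph} gives $A_m\to A$.

Fix $n$, and choose a basic set $\UU$ with $A_n\in\UU\subset\UU(V_nF,1/n)$. For $m\ge n$ we have $A_m=(V_mV_n^{-1})\cdot A_n\in\UU^{(n)}$. So $A$ lies in the closure of $\UU^{(n)}$, and hence in $\UU^{(n)}$. This gives a unitary $U_n$, equal to $\Id$ on $X_n$, with
$$\dist(U_nV_np,\gr A)<1/n\qquad\forall p\in F.$$
Now $U_nV_n\to\Id$ uniformly on the unit ball of $E$. Lemma~\ref{l:witt} with $\Theta=\Id$ provides, for large $n$, unitary operators $Z_n$ that agree with $U_nV_n$ on $E$ and satisfy $\|Z_n-\Id\|\to0$. Take $V=Z_n^{-1}U_nV_n$ with $n$ large.
\end{proof}

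The next proof places a finite monotone set inside a polyhedral complementarity relation. Splitting off a skew part in this way is in the spirit of Krauss \cite{krauss}.

\begin{lemma}[genericity of the approximation property]\label{l:ap}
The operators with the approximation property are residual in $\XX$.
\end{lemma}
\begin{proof}
Let $(y_i)$ be dense in $H\times H$. Let $O_n$ be the set of $B\in\XX$ for which some $Q\in\Pi_B$ satisfies $\|Q\|<2$ and $\|Qy_i-y_i\|<1/n$ for $i\le n$. By \eqref{e:open}, $O_n$ is open. Every member of $\bigcap_nO_n$ has the approximation property, so it suffices to show that $O_n$ is dense.

Let $\UU\subset\XX$ be nonempty and open. By Proposition~\ref{p:setup}, it contains a set $\UU(F,\delta)$ with $F=\{(x_i,Ax_i):i\le k\}$, where $A\in\XX$ is continuous and everywhere defined, and $x_1=0$. Since $\dim X=\infty$, a small change of $x_2,\dots,x_k$ makes $x_1,\dots,x_k$ affinely independent. If the change is small enough, every maximally monotone extension of the new points $(x_i,Ax_i)$ lies in $\UU$.

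Choose a finite-dimensional subspace $E\ne\{0\}$ of $X$ containing all $x_i$ and $Ax_i$, such that $y_1,\dots,y_n\in L\times L$ with $L:=E\oplus\RR$. Complete $x_1,\dots,x_k$ to an affine basis $x_1,\dots,x_m$ of $E$. Put $p_i:=(x_i,P_EAx_i)$, where $P_E$ is the orthogonal projection onto $E$. These points form a monotone set, so
$$g_{ij}:=[\hat p_i,\hat p_j]\ge0,\qquad g_{ii}=0.$$
The vectors $x_i\oplus1$ form a basis of $L$. Let $(h_i)$ be the dual basis, and define
$$w_i:=(0,-h_i),\qquad v_i:=\hat p_i-\frac12\sum_jg_{ij}w_j.$$
From $[\hat p_i,w_j]=\delta_{ij}$ we obtain
\begin{equation}\label{e:frame}
[v_i,v_j]=[w_i,w_j]=0,\qquad[v_i,w_j]=\delta_{ij}.
\end{equation}
Also $\tau(v_i)=1$ and $\tau(w_i)=0$. By \eqref{e:frame}, the set
$$\Lambda:=\Big\{\sum_i(\alpha_iv_i+\beta_iw_i):\ \alpha_i,\beta_i\ge0,\ \alpha_i\beta_i=0\ \ \forall i\Big\}$$
is admissible. It contains each $\hat p_i$, because $g_{ij}\ge0$ and $g_{ii}=0$. By \eqref{e:lift}, the set $\{p:\hat p\in\Lambda\}$ has a maximally monotone extension $B$, and $B\in\UU$.

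For $j\ne i$ and $t\ge0$, the vector $v_j+tw_i$ is a lift that lies in $\Lambda$. Taking $t=0$, and then dividing by $t\to\infty$, we see that all $v_i$ and $w_i$ lie in $K_B$. Hence
$$Q:=\sum_i\big([\,\cdot\,,w_i]v_i+[\,\cdot\,,v_i]w_i\big)\in\Pi_B.$$
By \eqref{e:frame}, the $v_i$ and $w_i$ form a basis of $L\times L$ and are fixed by $Q$. Moreover, $Q$ vanishes on $L^\perp\times L^\perp$. So $Q$ is the orthogonal projection onto $L\times L$, and $B\in O_n$.
\end{proof}

\begin{lemma}\label{l:hull}
The operators $A$ with $\conv\gr A$ dense in $X\times X$ are residual in $\XX$. Each of them satisfies $\overline{\ran A}=X$ and $\{r\in K_A:\tau(r)=0\}=\RR_+\omega$.
\end{lemma}
\begin{proof}
For $p\in X\times X$ and $n\ge1$, the set $\{A:\dist(p,\conv\gr A)<1/n\}$ is open. To see that it is dense, let $F$ be a finite monotone set and let $e$ be a unit vector orthogonal to the components of $p$ and of all points of $F$. Then $F\cup\{p\pm t(e,e)\}$ is monotone for large $t$, and its convex hull contains $p$. Letting $p$ run through a countable dense set proves the first assertion.

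Since $\overline{\ran A}$ is convex, it equals $X$. Finally, let $r=(x\oplus0,u\oplus s)\in K_A$. Admissibility gives $\scal{x}{v}+\scal{y}{u}\le-s$ for all $(y,v)\in\gr A$, and hence on $X\times X$. Thus $x=u=0$ and $s\le0$.
\end{proof}

Our first theorem says that a generic operator approximately contains every other one. The finite-rank operator $D$ in its proof is obtained by the convexity argument that Arveson \cite{arveson} used for quasicentral approximate units.

\begin{theorem}[universality]\label{t:univ}
Let $A\in\MM$ be saturated with $0\in\overline{\ran A}$. For every $C\in\MM$ and all $R,\eps>0$ there is an affine isometric embedding $\varphi\colon X\to X$ such that
$$\|J_A(\varphi z)-\varphi(J_Cz)\|\le\eps\quad\text{ whenever }\|z\|\le R.$$
If $A,C\in\MZ$, then $\varphi$ can be taken linear.
\end{theorem}
\begin{proof}
For $Y\supset X$, call a sequence $(r_j)$ in $Y\times Y$ \emph{compatible} if it is bounded and $\gr A\cup\{r_j:j\ge1\}$ is monotone.

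\smallskip
{\noindent\sl Claim.} Let $(r_j)$ be compatible, let $L\subset Y$ be a finite-dimensional subspace, and let $\eta>0$. Then there are $Y'\supset X$, a linear isometry $S\colon Y\to Y'$, and a compatible sequence $(r_j')$ in $Y'\times Y'$, such that
$$S(L)\subset X,\qquad S=\Id\text{ on }L\cap X,\qquad\sup_j\|r_j'-Sr_j\|\le\eta.$$

To prove this, let $0<\delta<1$. The closed convex hull $\Omega$ of the points $(r_j,q(r_j))$ is weakly compact. Let $P_n$ be the orthogonal projections onto increasing finite-dimensional subspaces of $Y$ that contain $L$ and have dense union. The functions
$$f_n(r,t):=\dist\big((P_nr,t),\Omega\big)$$
are weakly continuous on $\Omega$, uniformly bounded, and tend to $0$ pointwise. So they tend to $0$ weakly in $C(\Omega)$. By Mazur's theorem, some convex combination of them is less than $\delta$ on $\Omega$. Let $D$ be the same combination of the $P_n$. By convexity, $\dist((Dr,t),\Omega)<\delta$ for all $(r,t)\in\Omega$.

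The points $(Dr,t)$ with $(r,t)\in\Omega$ form a norm compact set. Hence, for some $m$, they all lie within $\delta$ of $\conv\{(r_i,q(r_i)):i\le m\}$. Put $\Gamma:=\{(p,q(p)):p\in\gr A\}$. Saturation gives a linear isometry $V\colon Y\to X$, equal to $\Id$ on $L\cap X$, such that $(Vr_i,q(r_i))$ is within $\delta$ of $\Gamma$ for $i\le m$. Consequently, for \emph{every} $j$ there is $(s_j,t_j)\in\conv\Gamma$ within $2\delta$ of $(VDr_j,q(r_j))$. For $p\in\gr A$, the function $(s,t)\mapsto q(s-p)-q(s)+t$ is affine and is nonnegative on $\Gamma$. Therefore
\begin{equation}\label{e:hull}
q(s_j-p)\ge q(s_j)-t_j\qquad\forall p\in\gr A.
\end{equation}

Let $D':=(\Id-D^2)^{1/2}$ and $Y':=X\oplus Y\oplus\ell^2$, and put $Sy:=VDy\oplus D'y\oplus0$. This is an isometry, and it has the required behavior on $L$ because $D=\Id$ and $D'=0$ there. The point $r_j'':=s_j\oplus D'r_j\oplus0$ is within $2\delta$ of $Sr_j$. So there is a constant $c$, depending only on $\sup_j\|r_j\|$, with
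$$q(r_j'')\ge t_j-c\delta,\qquad q(r_i''-r_j'')\ge-c\delta\qquad\forall i,j.$$
Let $(e_j)$ be an orthonormal basis of the summand $\ell^2$, and put $r_j':=r_j''+\sqrt{c\delta}\,(e_j,e_j)$. Then $q(r_i'-r_j')\ge0$. For $p\in\gr A$, \eqref{e:hull} gives
$$q(r_j'-p)=q(s_j-p)+q(D'r_j)+c\delta\ge q(r_j'')-t_j+c\delta\ge0.$$
Thus $(r_j')$ is compatible. Since $\|r_j'-Sr_j\|\le2\delta+\sqrt{2c\delta}$, a small $\delta$ proves the Claim.

\smallskip
Choose $p_j=(x_j,u_j)\in\gr C$ such that the points $x_j+u_j$ form a dense subset of the ball of radius $R$. The sequence $(p_j)$ is bounded. Pick $(a,v)\in\gr A$ with $\|v\|\le\eps/2$, and $t$ with $t\eps/2\ge\sup_j|q(p_j)|$. In $Y_0:=X\oplus X\oplus\RR$ put
$$r_j^0:=(a,v)\oplus p_j\oplus(t,\eps/2),\qquad\varphi_0x:=a\oplus x\oplus t.$$
If $A,C\in\MZ$, take instead $r_j^0:=0\oplus p_j\oplus0$ and $\varphi_0x:=0\oplus x\oplus0$. In both cases $(r_j^0)$ is compatible.

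Given $(r_j^k)$ and $\varphi_k\colon X\to Y_k$, apply the Claim with $L=\operatorname{span}\varphi_k(X_k)$ and $\eta=2^{-k-1}\eps$. This gives $Y_{k+1}$, $S_k$ and $(r_j^{k+1})$. Put $\varphi_{k+1}:=S_k\varphi_k$. If $V_k$ denotes the linear part of $\varphi_k$, then
$$\|r_j^k-(\varphi_kx_j,V_ku_j)\|\le2\eps\qquad\forall j,k.$$
For $x\in X_k$, the points $\varphi_{k+1}x,\varphi_{k+2}x,\dots$ coincide and lie in $X$. They define an affine isometric embedding $\varphi\colon X\to X$ with $\|\varphi_kx-\varphi x\|_{Y_k}\to0$ for every $x\in X$. It is linear if $\varphi_0$ is. Let $V$ be its linear part. Apply \eqref{e:three} to $r_j^k$ and $(\varphi x_j,Vu_j)$, and let $k\to\infty$. We get
$$\|J_A\varphi(x_j+u_j)-\varphi x_j\|\le6\eps.$$
As $x_j=J_C(x_j+u_j)$, density proves the theorem with $6\eps$ in place of $\eps$.
\end{proof}

\begin{corollary}[dense orbits]\label{c:dense}
Let $B\in\GG$ and $C\in\MM$. Then there are rigid motions $\psi_n$ with $\psi_n\cdot B\to C$ graphically. They can be taken linear if $B,C\in\MZ$.
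\end{corollary}
\begin{proof}
Theorem~\ref{t:univ} gives $\varphi$ with $\|J_B\varphi z_i-\varphi J_Cz_i\|\le1/n$ for $i\le n$. Replace the linear part of $\varphi$ by a unitary operator that agrees with it on $\operatorname{span}\{z_i,J_Cz_i:i\le n\}$. Let $\psi_n$ be the inverse of the resulting rigid motion.
\end{proof}

We turn to uniqueness. First we restate saturation in terms of the cone $K_A$.

\begin{lemma}\label{l:cone}
Let $A$ be saturated, and let $\tilde H=H\oplus H'$ with $H'$ separable. Let $\Psi\subset\tilde H\times\tilde H$ be a finite set such that $K_A\cup\Psi$ is admissible. For every finite-dimensional subspace $E\subset H$ and $\theta>0$ there is a linear isometry $V\colon\tilde H\to H$ with $V=\Id$ on $E$ and $\dist(Vr,K_A)<\theta$ for all $r\in\Psi$.
\end{lemma}
\begin{proof}
Write $\Psi=\{r_1,\dots,r_m\}$. Since $\omega\in K_A$, we have $\tau(r_i)\ge0$. Fix $a\in K_A$ with $\tau(a)=1$. For small $\delta>0$, the symmetric matrix
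$$\Delta_{ij}:=[r_i,r_j]-[r_i+\delta a,r_j+\delta a]$$
is $O(\delta)$. With the standard basis $(e_i)$ of $\RR^m$, put
$$r_i':=(r_i+\delta a)\oplus\Big(\sqrt\delta\,e_i,\ -\frac{\Delta e_i}{2\sqrt\delta}\Big).$$
Then $[r_i',r_j']=[r_i,r_j]$, $\tau(r_i')>0$, and $\|r_i'-r_i\|=O(\sqrt\delta)$. Also $[r_i',b]\ge0$ for $b\in K_A$. Fix $\delta$ so that $\|r_i'-r_i\|<\theta/2$ for all $i$.

Let $Y:=X\oplus H'\oplus\RR^m$. Then $r_i'=\tau(r_i')\hat p_i$ with $p_i\in Y\times Y$, and $\gr A\cup\{p_1,\dots,p_m\}$ is monotone by \eqref{e:lift}. Saturation gives linear isometries $V_0\colon Y\to X$ that fix the projection of $E$ to $X$ pointwise and bring the $p_i$ arbitrarily close to $\gr A$. The lift is uniformly continuous on bounded sets, so we can arrange that $\dist((V_0\oplus1)r_i',K_A)<\theta/2$. Let $V$ be the restriction of $V_0\oplus1$ to $\tilde H$.
\end{proof}

Let $\OO(\eps)$ be the set of $W\in\OO$ such that $\|W-U\|\le\eps$ for some unitary operator $U$ of $H$. We have $[\cdot,\cdot]=\scal{\Theta\,\cdot}{\cdot}$ with $\Theta(h,k):=(-k,-h)$. Hence $W^{-1}=\Theta W^*\Theta$ for $W\in\OO$, and so
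\begin{equation}\label{e:group}
\OO(\eps)^{-1}=\OO(\eps),\qquad\OO(\eps)\,\OO(\eps')\subset\OO\big((1+\eps)(1+\eps')-1\big).
\end{equation}

The next proposition is the key step. The point is that $\Phi$ and $\eta$ do not depend on $N$, $\Psi$ or $\theta$. The proof uses an indefinite version of Halmos' dilation \cite{halmos}.

\begin{proposition}\label{p:key}
Let $A$ be saturated with the approximation property, let $F\subset H\times H$ be finite, and let $\eps>0$. Then there are a finite set $\Phi\subset K_A$ and $\eta>0$ with the following property. Suppose that $N\subset H\times H$ is admissible and $\dist(a,N)<\eta$ for all $a\in\Phi$. Then for every finite $\Psi\subset N$ and $\theta>0$ there is $W\in\OO(\eps)$ with
$$\|Wy-y\|\le\eps\quad\forall y\in F,\qquad\dist(Wr,K_A)<\theta\quad\forall r\in\Psi.$$
\end{proposition}
\begin{proof}
Choose $0<\eps'\le\eps$ with $\eps'\|y\|\le\eps$ for $y\in F$. Take $0<\delta<1$ so small that Lemma~\ref{l:witt} holds for $\eps'$ with the constant $3\sqrt\delta$. Choose a finite-dimensional subspace $E\subset H$ with $F\subset E\times E$.

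Let $P_n$ be the orthogonal projections onto increasing finite-dimensional subspaces of $H$ that contain $E$ and have dense union. Let $Q_n\in\Pi_A$ converge pointwise to $\Id$. The finite-rank operators $Q_n-P_n$ on $H\times H$ are uniformly bounded and tend to $0$ pointwise. So they tend to $0$ weakly in the Banach space of compact operators, whose dual is the trace class. By Mazur's theorem there are
$$Q=\sum_{i=1}^m[\,\cdot\,,a_i]b_i\in\Pi_A\quad\text{and}\quad D\in\conv\{P_n:n\ge1\}\quad\text{with}\quad\|Q-D\|<\delta/2.$$
Put $\Phi:=\{a_1,\dots,a_m\}$, and choose $\eta>0$ with $\eta\sum_i\|b_i\|<\delta/2$.

Now let $N,\Psi,\theta$ be given. Pick $n_i\in N$ with $\|n_i-a_i\|<\eta$, and put $Q':=\sum_i[\,\cdot\,,n_i]b_i$. Then $\|Q'-D\|<\delta$. Since $N$ and $K_A$ are each admissible,
\begin{equation}\label{e:positive}
[Q'r,b]=\sum_i[r,n_i]\,[b_i,b]\ge0\qquad\forall r\in N,\ b\in K_A.
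\end{equation}

Next we dilate $Q'$ to a map that preserves $[\cdot,\cdot]$. Define a self-adjoint operator $\Delta$ on the Hilbert space $H_2:=H\times H$ by
$$\scal{\Delta r}{r'}=[Dr,Dr']-[Q'r,Q'r'].$$
Then $\|\Delta\|\le3\delta$. Let $D':=(\Id-D^2)^{1/2}$ and $\tilde H:=H\oplus H\oplus H_2$. Define $j\colon H\to\tilde H$ and $\iota\colon H\times H\to\tilde H\times\tilde H$ by
$$jh:=Dh\oplus D'h\oplus0,\qquad\iota r:=Q'r\oplus D'r\oplus\Big(\sqrt\delta\,r,\ -\frac{\Delta r}{2\sqrt\delta}\Big).$$
The map $j$ is an isometry, equal to $\Id$ on $E$, and $\|\iota r-jr\|\le3\sqrt\delta\,\|r\|$. Moreover,
\begin{align*}
[\iota r,\iota r']&=[Q'r,Q'r']+[D'r,D'r']+\scal{\Delta r}{r'}\\
&=[Dr,Dr']+[D'r,D'r']=[r,r'].
\end{align*}
For $b\in K_A$ we have $[\iota r,b]=[Q'r,b]$. So $K_A\cup\iota\Psi$ is admissible by \eqref{e:positive}. Lemma~\ref{l:cone} gives a linear isometry $V\colon\tilde H\to H$, equal to $\Id$ on $E$, with $\dist(V\iota r,K_A)<\theta$ for $r\in\Psi$.

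Choose a finite-dimensional subspace $L$ with $E\subset L\subset H$ and $\Psi\subset L\times L$. Let $U$ be a unitary operator of $H$ that agrees with $Vj$ on $L$. On the $\Theta$-invariant subspace $L\times L$, the map $U^{-1}V\iota$ preserves $[\cdot,\cdot]$ and is within $3\sqrt\delta$ of the inclusion. By Lemma~\ref{l:witt} it extends to $Z\in\OO$ with $\|Z-\Id\|\le\eps'$. Put $W:=UZ$. Then $W\in\OO(\eps)$, and $W=V\iota$ on $\Psi$. For $y\in F$ we have $Uy=y$, so $\|Wy-y\|=\|Zy-y\|\le\eps$.
\end{proof}

We now iterate Proposition~\ref{p:key}. The scheme is an approximate back-and-forth argument, of the kind used for the Gurari\u{\i} space in \cite{kubis}.

\begin{theorem}[local uniqueness]\label{t:local}
Let $A\in\GG$ and $0<\eps<1/12$. Then $A$ has a neighborhood $\UU$ in $(\MM,d)$ with the following property. For every $B\in\UU\cap\GG$ there are $T\in\OO$ and a unitary operator $U$ of $X$ such that
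$$TK_A=K_B,\qquad\|T-U\oplus1\|\le25\eps.$$
\end{theorem}
\begin{proof}
Put $\eps_k:=2^{-k}\eps$. Let $(y_i)_{i\ge0}$ be dense in $H\times H$, with $y_0=o$. Apply Proposition~\ref{p:key} to $A$, $F_0:=\{y_0\}$ and $\eps_0$ to obtain $\Phi_0$ and $\eta_0$. By \eqref{e:open},
$$\UU:=\{B\in\MM:\ \dist(a,K_B)<\eta_0\ \ \forall a\in\Phi_0\}$$
is a neighborhood of $A$. Let $B\in\UU\cap\GG$. Put $A_k:=A$ for even $k$ and $A_k:=B$ for odd $k$, and write $K_k:=K_{A_k}$. Fix a dense sequence in $K_A$ and one in $K_B$.

\smallskip
{\noindent\sl Step 1: construction.} We construct $S_k\in\OO$, finite sets $F_k$, and pairs $(\Phi_k,\eta_k)$ that satisfy Proposition~\ref{p:key} for $A_k,F_k,\eps_k$, such that
\begin{equation}\label{e:invariant}
\dist(a,S_kK_{k+1})<\eta_k\qquad\forall a\in\Phi_k.
\end{equation}
This holds for $k=0$ with $S_0:=\Id$. Given the data at stage $k$, let
$$F_{k+1}:=\{y_i,\ S_k^{-1}y_i:\ i\le k+1\},$$
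and choose $(\Phi_{k+1},\eta_{k+1})$. Enlarging $\Phi_{k+1}$ and decreasing $\eta_{k+1}$, we may assume that $\Phi_{k+1}$ contains the first $k+1$ terms of the dense sequence in $K_{k+1}$, and that $\eta_{k+1}\le2^{-k}$.

By \eqref{e:invariant}, we may use the property of $(\Phi_k,\eta_k)$ with $N=S_kK_{k+1}$ and $\Psi=S_k\Phi_{k+1}$. It gives $W_k\in\OO(\eps_k)$ that moves each point of $F_k$ by at most $\eps_k$ and satisfies
$$\dist(W_kS_ka,K_k)<\eta_{k+1}/2\qquad\forall a\in\Phi_{k+1}.$$
Put $S_{k+1}:=(W_kS_k)^{-1}$. This is a product in which each of $W_0,\dots,W_k$, or its inverse, occurs once. Since $\prod_k(1+\eps_k)\le e^{2\eps}\le1+3\eps$, \eqref{e:group} shows that $S_{k+1}^{\pm1}\in\OO(3\eps)$. In particular, $\|S_{k+1}^{\pm1}\|\le1+3\eps\le2$. As $K_{k+2}=K_k$, this gives \eqref{e:invariant} for $k+1$.

\smallskip
{\noindent\sl Step 2: convergence.} For $i\le k$ we have
\begin{equation}\label{e:near}
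\|S_{k+1}y_i-S_k^{-1}y_i\|=\|S_{k+1}(y_i-W_ky_i)\|\le2\eps_k.
\end{equation}
Since $S_{k+2}^{-1}=W_{k+1}S_{k+1}$ and $S_k^{-1}y_i\in F_{k+1}$, it follows that
\begin{equation}\label{e:cauchy}
\|S_{k+2}^{-1}y_i-S_k^{-1}y_i\|\le4\eps_k+\eps_{k+1}\le5\eps_k.
\end{equation}
So $S_{2k}^{-1}\to T$ and $S_{2k+1}^{-1}\to T'$ pointwise, for some bounded operators $T,T'$. By \eqref{e:near}, also $S_{2k}\to T'$ pointwise. Hence $TT'=T'T=\Id$, and $T\in\OO$. By \eqref{e:invariant}, $\dist(S_k^{-1}a,K_{k+1})<2\eta_k$ for $a\in\Phi_k$. Letting $k\to\infty$ through even and through odd values gives $TK_A\subset K_B$ and $T^{-1}K_B\subset K_A$. Thus $TK_A=K_B$.

\smallskip
{\noindent\sl Step 3: the unitary operator.} Choose unitary operators of $H$ within $3\eps$ of the $S_{2k}^{-1}$, and let $D$ be a cluster point of this sequence in the weak operator topology. Then $\|D\|\le1$ and $\|T-D\|\le3\eps$. Since $\|T^{-1}\|\le1+3\eps$, the operator $D$ is invertible and $\|Dh\|\ge(1-6\eps)\|h\|$ on $H$. The unitary factor $U_1$ in its polar decomposition therefore satisfies $\|T-U_1\|\le9\eps$. By \eqref{e:cauchy}, $\|To-o\|\le7\eps$. So $U_1$ moves the unit vector $0\oplus1$ by at most $16\eps$. After composing $U_1$ with a plane rotation within $16\eps$ of $\Id$, we obtain a unitary operator that fixes $0\oplus1$. It has the form $U\oplus1$ and is within $25\eps$ of $T$.
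\end{proof}

We can now prove the main theorem.

\begin{theorem}[uniqueness of the generic operator]\label{t:main}
The set $\GG$ is residual in $(\MM,d)$, and $\GG\cap\MZ$ is residual in $(\MZ,d)$. For all $A,B\in\GG$ the following hold.
\begin{enumerate}
\item There are rigid motions $\varphi_n$ such that $\varphi_nJ_B\varphi_n^{-1}\to J_A$ uniformly on bounded sets, i.e., $\tro(\varphi_n\cdot B,A)\to0$. If $A,B\in\MZ$, the $\varphi_n$ can be taken unitary.
\item $A$ and $B$ are M\"obius equivalent.
\end{enumerate}
\end{theorem}
\begin{proof}
Residuality follows from Lemmas~\ref{l:sat}, \ref{l:ap} and \ref{l:hull}.

Let $\eps>0$. By Corollary~\ref{c:dense}, every neighborhood of $A$ contains an operator $\psi\cdot B$, and this operator lies in $\GG$. Apply Theorem~\ref{t:local} to it, with a parameter at most $\eps/25$. Put $\varphi:=U^{-1}\psi$ and $Z:=(U\oplus1)^{-1}T$. Then
\begin{equation}\label{e:exact}
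Z\in\OO,\qquad\|Z-\Id\|\le\eps,\qquad ZK_A=K_{\varphi\cdot B}.
\end{equation}
When $A,B\in\MZ$ we take $\psi$ linear, and then $\varphi$ is unitary.

(i) Fix $R>0$. There is a constant $c$, depending only on $A$ and $R$, such that $\|\hat p\|\le c$ whenever $p=(J_Az,z-J_Az)$ and $\|z\|\le R$. Suppose that $\eps c\le1/2$. For such $p$ we have $|\tau(Z\hat p)-1|\le\eps c$. So $Z\hat p/\tau(Z\hat p)$ is the lift of a point $p'\in\gr(\varphi\cdot B)$, and $\|p'-p\|\le2\eps c(1+c)$. By \eqref{e:three},
$$\sup_{\|z\|\le R}\|J_{\varphi\cdot B}z-J_Az\|\le6\eps c(1+c).$$
Taking $\eps=1/n$ proves (i).

(ii) By \eqref{e:rigid} and \eqref{e:exact}, $WK_B=K_A$ for some $W\in\OO$. By Lemma~\ref{l:hull}, the rays of $K_A$ correspond bijectively to the points of $\gr A\cup\{\infty\}$, with $\RR_+\omega$ corresponding to $\infty$. The same holds for $B$. Thus $W$ induces a bijection $\mu\colon\gr B\cup\{\infty\}\to\gr A\cup\{\infty\}$, and it remains to compute it.

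First consider any $W'\in\OO$ with $W'\omega=\lambda\omega$ for some $\lambda>0$. Then $\tau(W'\hat p)=1/\lambda$, so $\lambda W'\hat p$ is the lift of a point $\sigma(p)$. If $\pi$ is the orthogonal projection onto $X\times X$, then
$$\sigma(p)=\lambda\pi W'o+\lambda\pi W'p.$$
This map is continuous and affine, and the same construction for $(W')^{-1}$ gives its inverse. By \eqref{e:lift}, $q(\sigma p-\sigma p')=\lambda^2q(p-p')$. So $\sigma$ is a similarity.

If $\mu(\infty)=\infty$, this applies to $W'=W$, and $\mu$ is the restriction of $\sigma$. Otherwise $W^{-1}\omega$ is a positive multiple of $\hat b$ for some $b\in\gr B$. Let $S\in\OO$ exchange $o$ and $\omega$ and fix $X\times X$ pointwise. Then $W':=WT_bS$ maps $\omega$ to a positive multiple of $\omega$, so it defines a similarity $\sigma$. We have $W=W'ST_{-b}$.

Let $p\in\gr B\setminus\{b\}$. Then $\mu(p)\ne\infty$, so $[\hat p,W^{-1}\omega]=\tau(W\hat p)>0$. By \eqref{e:lift} this means $q(p-b)>0$. Furthermore,
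$$ST_{-b}\hat p=\omega+(p-b)+q(p-b)\,o=q(p-b)\,\widehat{I_bp}.$$
Hence $\mu(p)=\sigma(I_bp)$. Finally, $\mu(b)=\infty$, and $W\omega=W'o$ gives $\mu(\infty)=\sigma(0)$. So $\mu$ is the restriction of $\sigma\circ I_b$.
\end{proof}

\begin{corollary}[invariants are generically constant]
Let $f\colon\MM\to[-\infty,+\infty]$ be invariant under rigid motions and lower semicontinuous for $\tro$. Then $f$ is constant on $\GG$.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:main}(i), $f(A)\le\liminf_nf(\varphi_n\cdot B)=f(B)$ for all $A,B\in\GG$.
\end{proof}

\begin{corollary}[duality and step size]
Fix $\lambda>0$. For most $A\in\MM$, each of $\Id-J_A$ and $J_{\lambda A}$ is a limit, uniformly on bounded sets, of conjugates of $J_A$ by rigid motions.
\end{corollary}
\begin{proof}
By Fact~\ref{f:graph}, $A\mapsto A^{-1}$ and $A\mapsto\lambda A$ are homeomorphisms of $(\MM,d)$. So $A$, $A^{-1}$ and $\lambda A$ all lie in $\GG$ for most $A$. Since $J_{A^{-1}}=\Id-J_A$, Theorem~\ref{t:main}(i) applies.
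\end{proof}

Two examples explain the roles of the two topologies.

\begin{example}
\emph{No member of $\GG$ has a super-regular resolvent.} So $\GG$ is disjoint from the $\tro$-residual set of such operators found in \cite{wang}. Indeed, suppose that $A\in\GG$ and that the iterates of $J_A$ converge to $\bar x$. Then $0\in A\bar x$, so the point $(\bar x\oplus1,0)$ forms a monotone set together with $\gr A$. By saturation and \eqref{e:three}, for each $\eps>0$ there is $z$ with $\|z-\bar x\|=1$ and $\|J_Az-z\|\le\eps$. Then $\|J_A^nz-\bar x\|\ge1-n\eps$, and the convergence is not uniform on bounded sets.
\end{example}

\begin{example}
\emph{The unitary version of Theorem~\ref{t:main}(i) fails for every $\tro$-residual subset of $\MZ$.} The function $A\mapsto\sup_{\|z\|\le1}\|J_Az\|$ is unitarily invariant, $\tro$-continuous and nonconstant. So it is not constant on any $\tro$-dense set. The same function shows that the unitary version fails on $\RR^N$, where the two topologies agree.
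\end{example}

\section{Similarity classes are of first category}\label{s:first}
In this section we show that Theorem~\ref{t:main} cannot be improved to exact conjugacy, or even to similarity. The obstruction is the behavior of an operator at large scales. The argument follows the use of limits along subsequences to show that conjugacy classes are of first category; see, e.g., \cite{rosendal}.

For $t>0$ define $A^{(t)}\in\MM$ by $\gr A^{(t)}:=t^{-1}\gr A$. Then $J_{A^{(t)}}z=t^{-1}J_A(tz)$.

\begin{lemma}\label{l:blow}
Let $t_k\to\infty$ and $C\in\MZ$. For most $A\in\XX$, some subsequence of $(A^{(t_k)})$ converges graphically to $C$.
\end{lemma}
\begin{proof}
Let $\Gamma\subset\gr C$ be finite, let $\delta>0$, and let $n\ge1$. Consider the set of $A\in\XX$ for which there is $k\ge n$ with $\dist(p,\gr A^{(t_k)})<2\delta$ for all $p\in\Gamma$. This set is open. Since $C$ has a countable neighborhood base, it suffices to show that it is dense.

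Let $F$ be a finite monotone set. Choose a unit vector $e$ orthogonal to the components of all points of $F\cup\Gamma$, and put $\Gamma':=\Gamma+\delta(e,e)$. This set is monotone. Since $0\in C0$, we have $q\ge\delta^2$ on $\Gamma'$. Hence $q(tp'-p)\to+\infty$ as $t\to\infty$, for $p'\in\Gamma'$ and $p\in F$. So $F\cup t_k\Gamma'$ is monotone for large $k$. Any maximally monotone extension $A$ of it has $\Gamma'\subset\gr A^{(t_k)}$. Density now follows from Proposition~\ref{p:setup}(ii).
\end{proof}

\begin{theorem}[first category of similarity classes]\label{t:first}
Let $B\in\MM$. Let ${\mathcal E}$ be the set of $A\in\XX$ for which some operator $B'$ similar to $B$ satisfies
\begin{equation}\label{e:little}
\|J_Az-J_{B'}z\|/\|z\|\to0\quad\text{ as }\|z\|\to\infty.
\end{equation}
Then ${\mathcal E}$ is of first category in $(\XX,d)$.
\end{theorem}
\begin{proof}
Given $t_k\to\infty$, say that $A$ \emph{converges along} $(t_k)$ if $(A^{(t_k)})$ converges in $(\MM,d)$. This property is invariant under similarity. Indeed, suppose that $\gr B'=L\gr B+a$ and $B^{(t_k)}\to C$. By Fact~\ref{f:graph}, $(B')^{(t_k)}$ converges to the maximally monotone operator with graph $L\gr C$. The property is also shared by any two operators related by \eqref{e:little}. So for each sequence $(t_k)$, either all members of ${\mathcal E}$ converge along it or none does.

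By Lemma~\ref{l:blow}, the operators that converge along some sequence form a residual set. If ${\mathcal E}$ misses this set, we are done. Otherwise all members of ${\mathcal E}$ converge along one fixed sequence $(t_k)$. But Lemma~\ref{l:blow} shows that, for most $A$, the sequence $(A^{(t_k)})$ has both $0$ and $\Id$ as cluster points. Hence ${\mathcal E}$ is of first category.
\end{proof}

Rigid motions act on graphs by similarities, so the Baire Category Theorem gives:

\begin{corollary}
No residual subset of $(\XX,d)$ consists of pairwise similar operators. No residual subset satisfies Theorem~\ref{t:main}(i) with uniform convergence on all of $X$.
\end{corollary}

\section*{Appendix}
The proof of Lemma~\ref{l:witt} is the usual intertwining of two nearby projections \cite[Chapter I, \S4.6]{kato}, written for an indefinite form.

\begin{proof}[Proof of Lemma~\ref{l:witt}]
Assume $\delta\le1$. Write $T^\sharp:=\Theta T^*\Theta$ for the adjoint with respect to the form, and note that $\|T^\sharp\|=\|T\|$. The orthogonal projection $P$ onto $L$ satisfies $P^\sharp=P$. Put $C:=\iota P$. Then $CP=C$, $C^\sharp C=P$, and $\|C-P\|\le\delta$. The operator $P':=CC^\sharp$ satisfies
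$$(P')^2=(P')^\sharp=P',\qquad P'C=C,\qquad\|P'-P\|\le3\delta.$$
Let $T:=C+(\Id-P')(\Id-P)$. Then $T=\iota$ on $L$, $\|T-\Id\|\le4\delta$, and
$$T^\sharp T=P+(\Id-P)(\Id-P')(\Id-P).$$
In particular, $T^\sharp T=\Id$ on $L$. For small $\delta$, define $S:=(T^\sharp T)^{-1/2}$ by the binomial series in $T^\sharp T-\Id$. Then $S^\sharp=S$, $S$ commutes with $T^\sharp T$, and $S=\Id$ on $L$. So $Z:=TS$ extends $\iota$ and satisfies $Z^\sharp Z=\Id$. Finally, $\|Z-\Id\|$ is bounded by a function of $\delta$ alone that tends to $0$ with $\delta$. Thus for small $\delta$ the operator $Z$ is invertible and $\|Z-\Id\|\le\eps$.
\end{proof}

\end{document}
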